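# FLAND: Federated Learning with Audited Noisy Drafts and the Critical Dimension for Non-Convex Local Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smoothness and bounded gradient dissimilarity, the convergence theorem of FLARE requires order $L\Delta/\epsilon^2$ communication rounds on non-convex losses, however much the devices compute. This paper reduces that number by a polynomial factor when the heterogeneity is small relative to the dimension. One randomly chosen device drafts a trajectory with injected Gaussian noise, and the scheduled devices audit the result. Let $\beta^2=G^2/\epsilon^2+H^2-1$, where $G$ and $H$ are the dissimilarity constants. With full participation and enough local computation, $O(1+d\beta^2L\Delta/\epsilon^2)$ rounds suffice in dimension $d$, and each message holds at most one vector and one scalar. The analysis also covers stochastic gradients, unequal computing powers and arbitrary scheduling. With longer messages, $d$ can be replaced by the normalized trace of the Hessian. Conversely, if $L\Delta/\epsilon^2\le\beta^{-2}$ and there are enough devices, every randomized algorithm needs $\widetilde\Omega(L\Delta/\epsilon^2)$ rounds already in dimension $\widetilde O(\beta^{-2})$. In this regime, $\beta^{-2}$ is therefore the critical dimension, up to logarithmic factors.

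## I. Introduction

In wireless federated learning (FL), edge devices train a common model by exchanging messages with a base station (BS). Synchronization is expensive, so the devices take many local stochastic gradient descent (SGD) steps per round [2]. Their data, computing powers and channels differ, and only some of them can be scheduled in a given round.

Xiao, Zhang, Ni and Wang [1] proposed FLARE for this setting. It makes the learning rate of each device inversely proportional to its number of local steps. Their main result [1, Theorem 2] bounds the mean squared gradient norm of a non-convex loss. With tuned learning rates, that bound reaches $\epsilon^2$ after

$$R=O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{M\tau\epsilon^4}\Big)\tag{1}$$

rounds. Here $L$ is the smoothness constant, $\Delta$ is the initial gap and $\sigma^2$ is the gradient variance. At least $M$ devices each take at least $\tau$ steps per round.

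The first term of (1) improves neither with local computation nor with data similarity. The obstacle is that the dissimilarity assumption compares the devices at a *common* point. A device that follows its own gradients may reach one of the few places where it disagrees with all the others. We show that injected noise prevents this, and we locate the dimension beyond which no algorithm can.

### A. Related Work

The term $L\Delta/\epsilon^2$ appears in the standard analyses of local SGD and SCAFFOLD [3], [4]. It persists with unequal local steps [5], momentum [6] and arbitrary participation [7]. Polynomial savings from local computation have been proved under further structure, such as convexity with uniformly close gradients [8], weak convexity [9], or similar Hessians [10]–[12]. Lower bounds for zero-respecting algorithms were given in [10]. In very low dimension, flow-trapping methods use fewer than order $\epsilon^{-2}$ evaluations [13], [14], but they do not exploit similarity between devices.

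Several of our tools come from elsewhere. Adding noise to limit adaptive overfitting is the basis of [15], [16]. Relative entropy between noisy gradient trajectories was used for generalization bounds in [17], [18]. Drafting with one model and verifying with another is the idea of speculative decoding [19]. Our confidence amplification is the standard one described in [20]. Our lower bound uses the chain functions and random rotations of [21], and smooth progress indicators like those of [22].

### B. Contribution and Organization

We propose **F**ederated **L**earning with **A**udited **N**oisy **D**rafts (FLAND). Our contributions are as follows.

- We replace (1) by $O(\Phi L\Delta/\epsilon^2+\ln(2/\delta))$, with confidence $1-\delta$, whenever an explicit factor $\Phi$ is below a constant. Under full participation, $\Phi\to d\beta^2$ as $\tau\to\infty$. We need no assumption beyond those of [1].
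- We extend the bound to large models by replacing $d$ with an effective dimension.
- We prove a lower bound for all randomized algorithms in dimension $\widetilde O(R+\beta^{-2})$. It shows that the condition $d\beta^2\lesssim1$ cannot be relaxed by more than logarithmic factors.

To our knowledge, this is the first polynomial saving under these assumptions that comes from gradient similarity and persists as the number of devices grows.

Section II gives the model. Section III presents FLAND and its analysis. Section IV gives the lower bound, and Section V concludes. The proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathrm{KL}$ is relative entropy. $C$ denotes a sufficiently large absolute constant that may change between occurrences, and $c_0>0$ a sufficiently small one. Tildes hide logarithmic factors.

## II. System Model

### A. Federated Learning Model

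The BS and $K$ devices minimize $F=\sum_{i=1}^Kc_if_i$ on $\mathbb R^d$, where $c_i>0$ and $\sum_ic_i=1$. The initial model $w_1$ satisfies $F(w_1)-\inf F\le\Delta$, with $\Delta>0$.

**Assumption 1.** A query of device $i$ at $w$ uses a fresh sample. It returns an unbiased estimate of $\nabla f_i(w)$ with variance at most $\sigma^2$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** There are $G\ge0$ and $H\ge1$ such that, for all $w$,

$$\sum_ic_i\|\nabla f_i(w)\|^2\le G^2+H^2\|\nabla F(w)\|^2.$$

Assumption 3 is weaker than its counterpart in [1], which imposes the bound on each device separately. For an accuracy parameter $\epsilon>0$, we write

$$N=\frac{L\Delta}{\epsilon^2},\qquad \beta^2=\frac{G^2}{\epsilon^2}+H^2-1.$$

### B. Scheduling Model

In round $r$, a set $\mathcal M_r$ of $M_r$ devices is scheduled. Device $i\in\mathcal M_r$ can make $\tau_{r,i}\ge\tau$ queries. These quantities are fixed at the start of the round and may depend on the entire past.

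Let $\lambda\ge1$ satisfy $1/(M_rc_i)\le\lambda$ for all $r$ and all $i\in\mathcal M_r$. For equal weights and $M_r\ge M$, one can take $\lambda=K/M$.

Put $e_i=\nabla f_i-\nabla F$ and $V=G^2+(H^2-1)\|\nabla F\|^2$. Assumption 3 says that $\sum_ic_i\|e_i\|^2\le V$. Hence, at every point,

$$\frac1{M_r}\sum_{i\in\mathcal M_r}\|e_i\|^2\le\lambda V,\qquad \Big\|\frac1{M_r}\sum_{i\in\mathcal M_r}e_i\Big\|^2\le(\lambda-1)V,\qquad V\le\beta^2\max\{\epsilon^2,\|\nabla F\|^2\}.\tag{2}$$

For the second inequality, let $\pi$ be the uniform law on $\mathcal M_r$. Apply Cauchy–Schwarz to $\sum_i(\pi_i-c_i)e_i$, and use $\sum_i(\pi_i-c_i)^2/c_i\le\lambda-1$.

**Remark 1:** A dependence on the scheduling bias is unavoidable, although none appears in [1, Corollary 1]. Take two equally weighted devices with $f_1=0$, $f_2=2\sin w$ and $\sigma=0$, and always schedule the first. The assumptions of [1] hold with $L=G=2$ and $H=1$. Yet FLARE never leaves $w_1=0$, where $|F'|=1$. The discrepancy arises in [1, Appendix B], where the bound on $A_1$ identifies the mean gradient of the selected devices with $\nabla F$. We use (1), which is valid under full participation, as the benchmark.

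## III. Federated Learning with Audited Noisy Drafts

### A. Overview of FLAND

FLAND has an integer parameter $1\le n\le\tau/2$ and a dimension parameter $d_e\ge1$. Until Section III-D, we take $d_e=d$. Define

$$\operatorname{clip}(v)=\frac{v}{\max\{1,\|v\|/\epsilon\}},\qquad s=\frac{\epsilon}{40L\sqrt{d_e}}.$$

A *draft* of device $i$ from the model $w$ is the path $x_0=w$,

$$x_{k+1}=x_k-\frac{v_k}{L}+s\zeta_k,\qquad v_k=\operatorname{clip}(\hat g_i(x_k)),\qquad 0\le k<2n.\tag{3}$$

The $\zeta_k$ are independent standard Gaussian vectors, and $\hat g_i$ is the mean of $\lfloor\tau_{r,i}/(2n)\rfloor\ge\tau/(4n)$ stochastic gradients. As in FLARE, a faster device gives each sample a proportionally smaller weight, so all devices advance at the same pace.

To audit a draft, a device estimates $\nabla f_i$ by a mean of $J$ stochastic gradients. It estimates $f_i(w')-f_i(w)$ by

$$\frac1J\sum_{j=1}^J\Big\langle\nabla f_i\big(w+\tfrac jJ(w'-w);\xi_j\big),\,w'-w\Big\rangle.\tag{4}$$

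Given a budget of $R$ rounds and $\delta\in(0,1)$, each estimate is repeated $\ell=\lceil8\ln(2KR\tau/\delta)\rceil$ times. The device reports the repetition that is the center of the smallest ball containing more than half of the repetitions. Algorithm 1 uses $J=\lfloor\tau_{r,i}/(2\ell)\rfloor$.

**Algorithm 1 (FLAND).** Set $w=w_1$, and repeat the following three-round cycle $\lfloor R/3\rfloor$ times.

1. *Probe.* The scheduled devices estimate $\nabla f_i(w)$, and the BS forms their mean $g$. If $\|g\|>3n\epsilon$, it sets $w\leftarrow w-n\epsilon g/(L\|g\|)$ and ends the cycle.
2. *Draft.* The BS chooses a scheduled device uniformly at random. That device runs (3) and uploads $w'=x_k$, with $k$ uniform on $\{0,\dots,2n-1\}$. If $\|w'-w\|>3n\epsilon/L$, the cycle ends.
3. *Audit.* The scheduled devices estimate $\nabla f_i(w')$ and $f_i(w')-f_i(w)$. The BS forms the respective means $g'$ and $D$. If $\|g'\|\le2\epsilon$, it stops and outputs $\hat w=w'$. Otherwise, it sets $w\leftarrow w'$ if $D\le-n\epsilon^2/(16L)$.

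If no cycle stops the algorithm, the output is $\hat w=w$.

### B. Approximation Error Analysis

The *reference path* is (3) with $\hat g_i$ replaced by $\nabla F$. On a non-convex loss, a draft and a reference path driven by the same noise can separate exponentially fast. The relative entropy between their laws grows much more slowly.

**Lemma 1.** *Condition on $w$ and on the schedule of the draft round. Let $\mathbb Q$ be the joint law of the chosen device and its draft. Let $\mathbb P$ be the joint law of that device and an independent reference path. Under Assumptions 1–3,*

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le6400\,nd_e\Big(\lambda\beta^2+\frac{4n\sigma^2}{\tau\epsilon^2}\Big).\tag{5}$$

*Proof.* See Appendix A. ∎

The direction of the divergence matters. It evaluates every device along the same reference path, where (2) applies.

### C. Convergence Analysis

Call $w'$ *good* if $\|w'-w\|\le3n\epsilon/L$ and

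$$\|\nabla F(w')\|\le\epsilon\quad\text{or}\quad F(w')\le F(w)-\frac{n\epsilon^2}{8L}.$$

**Lemma 2.** *Let $d_e=d$ and $\|\nabla F(w)\|\le4n\epsilon$. On the reference path, a point $x_k$ with $k$ uniform on $\{0,\dots,2n-1\}$ is good with probability at least $0.24$.*

*Proof.* See Appendix B. ∎

The two lemmas lead to the main result.

**Theorem 1.** *Under Assumptions 1–3, define*

$$\Phi=\lambda d\beta^2+\sqrt{(\lambda-1)(H^2-1)}+\frac\sigma\epsilon\sqrt{\frac{d+\ell}{\tau}}+\frac\ell\tau.\tag{6}$$

*Suppose that $\Phi\le c_0$ and*

$$R\ge C\Big(\Phi\,\frac{L\Delta}{\epsilon^2}+\ln\frac2\delta\Big).\tag{7}$$

*Then, for every schedule in Section II-B, Algorithm 1 with $n=\lfloor c_0/\Phi\rfloor$ satisfies $\|\nabla F(\hat w)\|\le3\epsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix C. ∎

Compared with (1), the leading term is multiplied by $\Phi$, which can be arbitrarily small.

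- The first term of $\Phi$ is the cost of data heterogeneity. The last two terms vanish as local computation grows.
- The second term is the cost of auditing with a biased subset. It is zero if $H=1$ or $\lambda=1$.
- The output always lies within $nR\epsilon/L$ of $w_1$, and $\|\nabla F(w_1)\|^2\le2L\Delta$. Therefore $\mathbb E\|\nabla F(\hat w)\|^2\le9\epsilon^2+\delta(4L\Delta+2n^2R^2\epsilon^2)$. A polynomially small $\delta$ gives a mean-square guarantee, as in [1], at logarithmic cost.

**Corollary 1.** *Let $H=1$, $G>0$ and $C\le R\le L\Delta/(\lambda dG^2)$. For sufficiently large $\tau$, FLAND attains, with probability at least $0.9$,*

$$\|\nabla F(\hat w)\|^2=O\Big(G\sqrt{\frac{\lambda dL\Delta}{R}}\Big).$$

*Proof.* Take $\delta=0.1$ and $\epsilon^2=C'G\sqrt{\lambda dL\Delta/R}$, where $C'$ is a large constant. Then $\Phi_0:=\lambda d\beta^2\le1/C'$ and $\Phi_0N=R/C'^2$. If $\tau\ge\ell/\Phi_0+(d+\ell)\sigma^2/(\epsilon\Phi_0)^2$, then $\Phi\le3\Phi_0$, and Theorem 1 applies. ∎

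**Remark 2:** Corollary 1 replaces the rate $L\Delta/R$ by its geometric mean with the smaller quantity $\lambda dG^2$. Equivalently, $O(1+\lambda dG^2L\Delta/\epsilon^4)$ rounds suffice. If $\lambda d\beta^2\approx1/N$, for example, a constant number of rounds replaces order $N$.

**Remark 3:** With equal weights and $K\beta^2\ll1$, every device is accurate everywhere and can train alone. Theorem 1 is of interest when $\lambda d\ll\beta^{-2}\lesssim K$, where every device can be misleading somewhere. When $\Phi>c_0$, we claim no improvement over (1).

### D. Effective Dimension

The noise level in (3) is limited by how much the noise increases the loss. That increase depends on the trace of the Hessian.

**Assumption 4.** For some $d_e\ge1$, all $w$ and all $t>0$, a standard Gaussian vector $\zeta$ satisfies $\mathbb EF(w+t\zeta)\le F(w)+d_eLt^2/2$.

Assumption 2 implies this with $d_e=d$. By Itô's formula, it also holds if $F$ is twice continuously differentiable and $\operatorname{tr}\nabla^2F\le d_eL$. No trace bound is needed for the local losses.

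**Algorithm 2 (FLAND with path audits).** Set $w=w_1$, and repeat the following two-round cycle $\lfloor R/2\rfloor$ times.

1. A uniformly chosen scheduled device runs the first $n$ steps of (3). It uploads all the $x_k$ and $v_k$.
2. The scheduled devices estimate $\nabla f_i(x_k)$ for every $k<n$, using $J=\lfloor\tau_{r,i}/(n\ell)\rfloor$. The BS forms the means $g_k$ and scans $k=0,\dots,n-1$:
   - If $\|g_k\|\le2\epsilon$, it stops and outputs $x_k$.
   - Otherwise, if $\langle g_k,v_k\rangle<\frac34\epsilon\|g_k\|$, it ends the cycle.
   - Otherwise, it accepts the step and sets $w\leftarrow x_{k+1}$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let both rounds of each cycle be scheduled before the cycle starts. Take $\delta=0.1$, and suppose that*

$$\Phi_e:=\lambda d_e\beta^2+\frac\sigma\epsilon\sqrt{\frac{d_e+\ell}{\tau}}+\frac\ell\tau\le c_0,\qquad R\ge C\Big(1+\Phi_e\frac{L\Delta}{\epsilon^2}\Big).$$

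*Then Algorithm 2 with $n=\min\{\lfloor c_0/\Phi_e\rfloor,\lceil N\rceil\}$ outputs a point with gradient norm at most $3\epsilon$, with probability at least $0.9$.*

*Proof.* See Appendix D. ∎

This bound does not depend on $d$. The messages are longer, but for $R=O(1+\Phi_eN)$ each device exchanges only $O(nR)=O(1+N)$ vectors in total. That is no more than in (1).

## IV. The Critical Dimension

We now allow any randomized algorithm. All $K$ devices participate with equal weights. In each round, every device makes up to $\tau$ adaptive queries for exact values and gradients of its own loss. All information is shared at the end of the round.

**Theorem 3.** *Let $0<\beta\le1$, $K\ge C/\beta^2$ and $R,\tau\ge1$. Suppose that*

$$R\le\frac{L\Delta}{C\epsilon^2\ln^2(2/\beta)},\qquad d\ge C\big(R+\beta^{-2}\big)\ln^4(2/\beta)\,\ln(K\tau R).\tag{8}$$

*For every $R$-round algorithm, there is an instance on $\mathbb R^d$ on which $\|\nabla F(\hat w)\|\ge4\epsilon$ with probability at least $0.9$. The instance satisfies Assumptions 1–3 with $\sigma=0$ and has initial gap at most $\Delta$.*

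*Proof.* See Appendix E. ∎

Suppose that $N\le\beta^{-2}$, and that $K$ and $\tau$ are sufficiently large polynomials in $1/\beta$.

- For $d\le\beta^{-2}/C$, Theorem 1 gives $O(1+d\beta^2N)$ rounds.
- Once $d$ exceeds $\beta^{-2}$ by a polylogarithmic factor, Theorem 3 requires $\widetilde\Omega(N)$ rounds.

In particular, no algorithm can replace $d\beta^2$ by $d^a\beta^{2b}$ with $b>a$.

**Remark 4:** The bounds locate the threshold, but they do not show that the dependence on $d\beta^2$ is optimal far below it. The hard instance satisfies the averaged Assumption 3. We do not claim that it satisfies the per-device version in [1].

## V. Conclusion

Injected noise lets one device imitate noisy gradient descent on the global loss for about $1/(d\beta^2)$ steps. Auditing its result reduces the $L\Delta/\epsilon^2$ rounds of FLARE by the same factor. The saving ends near $d=\beta^{-2}$ for every algorithm, in the regime of Section IV. The exact complexity below this dimension remains open.

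In Appendices A–D, we replace $f_i(w)$ by $(L/\epsilon^2)f_i(\epsilon w/L)$. Thus $L=\epsilon=1$, the initial gap is at most $N$, and $G$ and $\sigma$ are measured in units of $\epsilon$.

## Appendix A: Proof of Lemma 1

Write $m_a=\max\{1,\|a\|\}$. The identity

$$\operatorname{clip}(a)-\operatorname{clip}(b)=\frac{a-b}{m_a}+\frac b{m_b}\cdot\frac{m_b-m_a}{m_a}$$

gives $\|\operatorname{clip}(a)-\operatorname{clip}(b)\|\le2\|a-b\|/m_a$.

From a point $x$, the reference transition is Gaussian with covariance $s^2I$. The transition of device $i$ is a mixture of Gaussians with that covariance. By convexity of relative entropy, the divergence of the former from the latter is at most

$$\frac{\mathbb E\|\operatorname{clip}(\nabla F(x))-\operatorname{clip}(\hat g_i(x))\|^2}{2s^2}\le\frac2{s^2}\Big(\frac{\|e_i(x)\|^2}{\max\{1,\|\nabla F(x)\|^2\}}+\frac{4n\sigma^2}\tau\Big).$$

By the chain rule, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at most the sum of the $\mathbb P$-expectations of this bound over the $2n$ steps. Under $\mathbb P$, the index $i$ is independent of the path. By (2), the first fraction in parentheses therefore has mean at most $\lambda\beta^2$. Substituting $s^{-2}=1600d_e$ proves (5). ∎

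## Appendix B: Proof of Lemma 2

Let $h_k=\|\nabla F(x_k)\|$. Smoothness gives

$$F(x_{k+1})-F(x_k)\le-\langle\nabla F(x_k),v_k\rangle+\tfrac12\|v_k\|^2+s\langle\nabla F(x_k)-v_k,\zeta_k\rangle+\tfrac12s^2\|\zeta_k\|^2.$$

Considering the cases $h_k\le1$ and $h_k>1$ separately, we obtain

$$F(x_{k+1})-F(x_k)\le-\tfrac12\mathbf 1\{h_k>1\}+(h_k-1)_+\big(s\langle v_k,\zeta_k\rangle-1\big)+\tfrac12s^2\|\zeta_k\|^2.\tag{9}$$

The sum $\sum_{k<2n}s^2\|\zeta_k\|^2$ has mean $n/800$. With probability at least $0.99$, it is at most $n/8$. On that event, Cauchy–Schwarz gives $\sum_ks\|\zeta_k\|\le n/2$. Hence $\|x_k-w\|\le3n$ and $h_k\le7n$ for all $k$.

Put $a_k=\min\{(h_k-1)_+,7n\}$, $Z_k=a_k(s\langle v_k,\zeta_k\rangle-1)$ and $\alpha=2/(7ns^2)$. Conditionally on $x_0,\dots,x_k$,

$$\mathbb Ee^{\alpha Z_k}\le\exp\big(\alpha^2a_k^2s^2/2-\alpha a_k\big)\le1.$$

By the maximal inequality for nonnegative supermartingales, some partial sum of the $Z_k$ exceeds $n/16$ with probability at most $e^{-\alpha n/16}\le e^{-28}$.

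Both favorable events hold with probability at least $0.98$. Summing (9) then gives, for every $k$,

$$F(x_k)\le F(w)-\tfrac12\big|\{j<k:h_j>1\}\big|+n/8.$$

If at least $n/2$ indices $j<n$ have $h_j\le1$, those points are good. Otherwise, every $x_k$ with $k\ge n$ is good. In both cases, at least a quarter of the $2n$ points are good. Finally, $0.98/4\ge0.24$. ∎

## Appendix C: Proof of Theorem 1

We use $n\ge1$ and $n\Phi\le c_0$ throughout. For small $c_0$, Lemma 1 and Pinsker's inequality give

$$\mathrm{TV}(\mathbb P,\mathbb Q)\le0.04.\tag{10}$$

*1) Accuracy of the estimates.* The last two terms of (6) ensure that $J\ge C(n+\sigma^2)$. One gradient estimate has root-mean-square error at most $\sigma/\sqrt J\le1/48$. When $\|w'-w\|\le3n$, one estimate (4) has root-mean-square error at most

$$\frac{9n^2}{2J}+\frac{3n\sigma}{\sqrt J}\le\frac n{384}.$$

Let $a$ be twice the relevant bound. Each repetition is within $a$ of its target with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell/8}$. In that case, the selected ball has radius at most $2a$ and contains an accurate repetition. Its center is therefore within $3a$ of the target.

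There are at most $KR\tau$ reports. Hence, with probability at least $1-\delta/2$, every reported gradient has error at most $1/8$ and every reported loss difference has error at most $n/64$. Call this event $\mathcal A$.

Since $(\lambda-1)\beta^2\le c_0\le1/64$, (2) shows that on $\mathcal A$ every aggregated gradient $g$ at a point $x$ satisfies

$$\|g-\nabla F(x)\|\le\tfrac14\max\{1,\|\nabla F(x)\|\}.\tag{11}$$

This has two consequences. If $\|g\|\le2$, then $\|\nabla F(x)\|\le3$. If $\|g\|>2$, then $\|\nabla F(x)\|\ge8/5$ and $\|g-\nabla F(x)\|\le\|g\|/3$.

*2) The probe on $\mathcal A$.* If $\|g\|>3n$, then $\langle\nabla F(w),g/\|g\|\rangle\ge2n$. The probe step decreases $F$ by at least $2n^2-n^2/2\ge n$. If $\|g\|\le3n$, then (11) gives $\|\nabla F(w)\|\le4n$.

*3) The audit on $\mathcal A$.* If the audit is reached, the segment from $w$ to $w'$ has length at most $3n$, and $\|\nabla F\|\le7n$ on it. By (2), the mean of the scheduled $e_i$ has norm at most

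$$\sqrt{\lambda-1}\,G+7n\sqrt{(\lambda-1)(H^2-1)}\le\sqrt{c_0}+7c_0\le\frac1{192}$$

on this segment. Integrating along the segment and adding the estimation error gives

$$\big|D-\big(F(w')-F(w)\big)\big|\le n/32.$$

Thus every accepted draft decreases $F$ by at least $n/32$. A good draft has $\|g'\|\le5/4$ or $D\le-3n/32$, so it either stops the algorithm or is accepted. If the algorithm stops, its output has gradient norm at most $3$.

*4) Counting cycles.* Let $X_t=1$ if at least one of the following holds in cycle $t$, and let $X_t=0$ otherwise:

- the algorithm has already stopped;
- the probe step is taken;
- $\|\nabla F(w)\|>4n$;
- the draft is good.

Lemma 2 and (10) give $\Pr(X_t=1\mid\text{earlier cycles})\ge1/5$. This bound does not condition on $\mathcal A$. With $T=\lfloor R/3\rfloor$, the Chernoff bound gives $\sum_{t\le T}X_t\ge T/10$, except with probability $e^{-T/40}\le\delta/2$.

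Suppose that $\mathcal A$ holds and the algorithm never stops. Then $F(w)$ never increases, and each cycle with $X_t=1$ decreases it by at least $n/32$. Consequently,

$$\sum_{t\le T}X_t\le\frac{32N}n\le\frac{64\Phi N}{c_0}<\frac T{10},$$

where the last step uses (7). The total failure probability is therefore at most $\delta$. ∎

## Appendix D: Proof of Theorem 2

Since $n\Phi_e\le c_0$, (10) holds and $J\ge C(1+\sigma^2)$. As in Appendix C, all the $g_k$ satisfy (11) with probability at least $0.95$. For the analysis, *halt* the process when it outputs a point or first scans a $g_k$ that violates (11).

*1) Accepted steps.* A step accepted before halting has $\|g_k\|>2$ and $\|v_k\|\le1$. Hence

$$\langle\nabla F(x_k),v_k\rangle\ge\big(\tfrac34-\tfrac13\big)\|g_k\|\ge\tfrac56,\qquad F(x_k-v_k)\le F(x_k)-\tfrac13.$$

The schedule of the cycle is fixed in advance. Therefore $\zeta_k$ is independent of $(x_j,v_j,g_j)_{j\le k}$, and these variables determine whether step $k$ is accepted. By Assumption 4, the noise adds at most $d_es^2/2=1/3200$ in conditional expectation.

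Each accepted step thus decreases $F$ by at least $1/4$ in conditional expectation. Summing over the finitely many steps shows that the expected number accepted before halting is at most $4N$.

*2) Complete cycles.* Condition on the start of a cycle, and consider the event

$$\|\hat g_i(x_k)-\nabla F(x_k)\|\le\tfrac14\max\{1,\|\nabla F(x_k)\|\}\quad\text{for all }k<n.\tag{12}$$

Under $\mathbb P$, (2) and Markov's inequality show that some $\|e_i(x_k)\|$ exceeds half of this bound with probability at most $64n\lambda\beta^2$. Passing to $\mathbb Q$ adds at most $0.04$. By Chebyshev's inequality, some minibatch error exceeds $1/8$ with probability at most $256n^2\sigma^2/\tau$. For small $c_0$, (12) therefore has probability at least $1/2$.

Suppose that (12) holds and that a scanned index $k$ does not halt the process. Then $\|\nabla F(x_k)\|\ge8/5$, so $\|\hat g_i(x_k)\|>1$ and $v_k$ is a unit vector. Both $v_k$ and $g_k$ make an angle of at most $\arcsin(1/4)$ with $\nabla F(x_k)$. Thus $\langle g_k,v_k\rangle\ge\frac78\|g_k\|$, and the step is accepted.

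With conditional probability at least $1/2$, a cycle therefore halts the process or accepts $n$ steps. The expected number of cycles started is at most $2(4N/n+1)=O(1+\Phi_eN)$. By Markov's inequality, the process halts within $\lfloor R/2\rfloor$ cycles with probability at least $0.95$. Combining this with (11) proves the theorem. ∎

## Appendix E: Proof of Theorem 3

The instance is a chain of $R+1$ blocks. Within a block, each device sees a direction with an error of order $\beta$. The error doubles at each stage until the device is stopped. A cutoff prevents the device from using enough noise to escape.

*1) Ingredients.* Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Put $\omega=1-\Gamma$.
- $\varphi\ge0$ is nondecreasing, with $\varphi'=2$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.
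- $\chi$ has compact support, $|\chi|\le5$, and $\chi(t)=t$ on $[-4,4]$.

Set $\theta_k=2^{k-m}/40$ for $1\le k\le m$, where $m\ge2$ is the least integer with $\theta_1\le\beta/C$. Then $m=\Theta(\ln(2/\beta))$ and $\theta_1=\Theta(\beta)$.

Divide the devices into $K_0=\lceil C/\beta^2\rceil\le K$ groups, each holding at most a fraction $2/K_0$ of them. Assign to the groups unit vectors in $\mathbb R^q$ with pairwise distances at least $1$. Random sign vectors show that $q=O(m)$ suffices. Let $\nu_i$ be the vector of the group of device $i$, and define

$$a_i(z)=\Gamma(8\|z\|)\,\omega\big(3\big\|z/\|z\|-\nu_i\big\|\big),\qquad a_i(0)=0.$$

The first two derivatives of $a_i$ are bounded by $C$, and different groups have disjoint supports. Moreover,

$$a_i(z)=1\quad\text{if }\|z-t\nu_i\|<1/50\text{ for some }t\ge1/4.\tag{13}$$

*2) One block.* A block has variables $p=(u_1,\dots,u_m,z_1,\dots,z_{m-1})$, where $u_k\in\mathbb R$ and $z_k\in\mathbb R^q$. Its dimension is $n_0=O(m^2)$. Write $a_{i,k}=a_i(z_k/\theta_k)$ and $a_{i,0}=1$. For device $i$, put

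$$y_k=u_k+\big[1-(1-a_{i,k-1})(1-a_{i,k})\big]\,\theta_k^2\,\chi\big(\langle\nu_i,z_k\rangle/\theta_k\big),\qquad k<m,$$

$$y_m=u_m-a_{i,m-1}\,\theta_m\,\chi(u_m/\theta_m).$$

In particular, $|y_k-u_k|\le1/8$. With $y_0=u_0=1$, define

$$\Psi(y)=\sum_{k=1}^m\Gamma(y_{k-1})\varphi(y_k),\qquad W_i(p)=\Psi(y),\qquad W_0(p)=\Psi(u).$$

Since $\theta_k=2\theta_{k-1}$ and $\theta_m$ is an absolute constant, the value, gradient and Hessian of $y_k-u_k$ are bounded by $C\theta_k^2$, $C\theta_k$ and $C$, respectively. Thus $W_i\ge0$, and its value and first two derivatives are bounded by $Cm$.

Let $I_{i,k}$ indicate that $z_k/\theta_k$ lies in the support of $a_i$, and set $I_{i,m}=0$. For $k>1$, the function $y_k-u_k$ vanishes locally unless $I_{i,k-1}+I_{i,k}\ge1$. Comparing the summands of $\Psi$ gives

$$|W_i-W_0|+\|\nabla W_i-\nabla W_0\|\le C\Big(\theta_1+\sum_k\theta_kI_{i,k}\Big).$$

For each $k$, at most one group has $I_{i,k}=1$. Since $\sum_k\theta_k\le1$, Cauchy–Schwarz yields

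$$\frac1K\sum_i\big(|W_i-W_0|^2+\|\nabla W_i-\nabla W_0\|^2\big)\le C(\theta_1^2+1/K_0).\tag{14}$$

Define the subspace $\mathcal V_i=\{p:u_m=0,\ z_k=\theta_ku_k\nu_i\text{ for }k<m\}$, with orthogonal projector $\Pi_i$. We claim that

$$W_i(p)=W_i(\Pi_ip)\quad\text{whenever }\|p-\Pi_ip\|<\theta_1/100.\tag{15}$$

In this open set, $|u_m|<\theta_m$ and $\|z_k/\theta_k-u_k\nu_i\|<1/50$. We have

$$\partial_k\Psi(y)=\Gamma(y_{k-1})\varphi'(y_k)+\Gamma'(y_k)\varphi(y_{k+1}),$$

where the second term is absent for $k=m$. Suppose that this derivative is nonzero.

- If $k=m$, then $u_{m-1}>3/8$. By (13), $a_{i,m-1}=1$ locally, so $y_m=0$ locally.
- If $k<m$, then $|u_k|<3$, so $\chi$ is locally the identity. Also, either $k=1$, or $u_{k-1}>3/8$, or $u_k>3/8$. In each case the bracket defining $y_k$ is locally $1$, by $a_{i,0}=1$ or (13). Hence $y_k=u_k+\theta_k\langle\nu_i,z_k\rangle$ locally.

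In both cases $\nabla y_k\in\mathcal V_i$. Therefore $\nabla W_i\in\mathcal V_i$ throughout the set. Integrating from $\Pi_ip$ to $p$ proves (15).

*3) The losses.* Choose $U_1,\dots,U_{R+1}\in\mathbb R^{d\times n_0}$ whose columns together form a uniformly random orthonormal system. By (8), there are at most $d/2$ columns.

For $x\in\mathbb R^d$, let $p_b=U_b^\top x$. Let $\mu_b$ be the coordinate $u_m$ of $p_b$, and set $\mu_0=1$. Let $x^{(b)}$ be the component of $x$ orthogonal to the $u$-directions of blocks $1,\dots,b-1$. For $i=0,\dots,K$, define

$$A_b=\omega\Big(\sum_{j\ge b}\Gamma(8\mu_j)^2\Big),$$

$$T_{i,b}=\Gamma(\mu_{b-1})\Big[(1-A_b)W_0(p_b)+A_b\,\omega\big(\|x^{(b)}\|/\rho\big)W_i(p_b)\Big],$$

$$f_i(x)=\tfrac12\|x\|^2-\omega(\|x\|/B)\sum_{b=1}^{R+1}T_{i,b}(x).$$

Here $\rho=C_1m$ and $B=C_1m\sqrt R$, where $C_1$ is a large absolute constant. The constants $C$ in steps 3 and 4 do not depend on $C_1\ge1$. The function $f_0$ is auxiliary, and $F=K^{-1}\sum_{i=1}^Kf_i$.

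The argument $S$ of $\omega$ in $A_b$ satisfies $\|\nabla S\|^2\le CS$ and $\|\nabla^2S\|\le C$. Since $\omega$ is constant for $S\ge1$, the first two derivatives of $A_b$ are bounded by $C$.

At a given $x$, let $b^*$ be the largest $b\in\{1,\dots,R+2\}$ with $\mu_{b-1}>1/2$.

- For $b<b^*$, we have $A_b=0$ locally. Thus $T_{i,b}=\Gamma(\mu_{b-1})W_0(p_b)$, which involves only two adjacent blocks.
- For $b>b^*$, the term $T_{i,b}$ and all its derivatives vanish at $x$.
- The remaining term $T_{i,b^*}$, if present, has value and first two derivatives bounded by $Cm$.

Hence the value, gradient and Hessian of $\sum_bT_{i,b}$ are bounded by $CmR$, $Cm\sqrt R$ and $Cm$, respectively. It follows that every $f_i$ is $L_0$-smooth with $L_0=Cm$, and that $F(0)-\inf F\le CmR$.

Only block $b^*$ contributes to $\nabla f_i-\nabla f_0$. The factor multiplying $W_i-W_0$ there has bounded value and gradient. By (14) and the choices of $\theta_1$ and $K_0$,

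$$\frac1K\sum_i\|\nabla f_i-\nabla f_0\|^2\le\frac{\beta^2}{64}\,\mathbf 1\{\mu_{R+1}\le1/2\}.\tag{16}$$

*4) Large gradients.* We claim that $\|\nabla f_0(x)\|\ge1$ if $\|x\|\ge B/2$ or $\mu_{R+1}\le1/2$.

If $\|x\|\ge B/2$, then $\|\nabla f_0\|\ge B/2-Cm\sqrt R\ge1$. Otherwise, the outer cutoff is locally $1$ and $b^*\le R+1$. There are two cases.

- Suppose that $\|x^{(b^*)}\|\ge\rho/2$. The terms with $b<b^*$ are constant in the direction of $x^{(b^*)}$. The derivative of $f_0$ in that direction is at least $\rho/2-Cm\ge1$.
- Suppose that $\|x^{(b^*)}\|<\rho/2$. Then $T_{0,b}=\Gamma(\mu_{b-1})W_0(p_b)$ locally for all $b\le b^*$. List the $u$-coordinates block by block, and take the first one with value $u<1$. It lies in a block $b\le b^*$, because $\mu_{b^*}\le1/2$. All earlier coordinates are at least $1$, and $\Gamma$ and $\varphi$ are nonnegative and nondecreasing. The corresponding partial derivative is therefore at most $u-\varphi'(u)\le-1$.

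This proves the claim. By (16), $\|\nabla F\|\ge1/2$ on the same set.

*5) Information available to the algorithm.* Fix the random seed of the algorithm, and consider an idealized execution. In round $r$, device $i$ is answered using $f_i$ with three changes:

- the terms with $b>r$ are deleted;
- all $\mu_j$ with $j\ge r$ are replaced by $0$ in the $A_b$, so that $A_r=1$;
- $W_i(p_r)$ is replaced by $W_i(\Pi_ip_r)$.

By induction, each query $x$ of this device is a function of $U_1,\dots,U_{r-1}$ and $U_r\Pi_i$. By (15), the idealized and true answers agree provided that

$$\|x\|\le B\ \Longrightarrow\ |\mu_j|<1/20\text{ for all }j\ge r,\tag{17}$$

$$\|x^{(r)}\|\le\rho\ \Longrightarrow\ \|p_r-\Pi_ip_r\|<\theta_1/100.\tag{18}$$

Condition on $U_1,\dots,U_{r-1}$ and $U_r\Pi_i$. Let $a\in\mathbb R^d$ be the image of a fixed unit vector that belongs to a later block, or to $\mathcal V_i^\perp$ in block $r$. Then $a$ is uniform on the unit sphere of the orthogonal complement of the known directions. That complement has dimension at least $d/2$, and $\langle a,x\rangle=\langle a,x^{(r)}\rangle$. The standard spherical cap bound gives

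$$\Pr\big(|\langle a,x\rangle|\ge t\big)\le2\exp\Big(-\frac{dt^2}{4\|x^{(r)}\|^2}\Big).$$

Apply this with $t=1/20$ to the directions of the $\mu_j$. Apply it with $t=\theta_1/(100\sqrt{n_0})$ to an orthonormal basis of $\mathcal V_i^\perp$. A query violates (17) or (18) with probability at most

$$2(R+1)e^{-d/(Cm^2R)}+2n_0e^{-d\beta^2/(Cm^4)}.$$

The idealized output depends only on $U_1,\dots,U_R$, so the same bound covers (17) for the output, with $r=R+1$.

By (8) and a union bound over at most $K\tau R+1$ points, all these conditions hold with probability at least $0.9$. On this event, the two executions coincide, and step 4 gives $\|\nabla F\|\ge1/2$ at the output. Averaging over the seed shows that some fixed choice of the $U_b$ has this property with probability at least $0.9$.

*6) Scaling.* Replace each $f_i$ by

$$w\mapsto\frac{64\epsilon^2L_0}{L}\,f_i\Big(\frac{L(w-w_1)}{8\epsilon L_0}\Big).$$

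The new losses are $L$-smooth. Their initial gap is at most $Cm^2R\epsilon^2/L\le\Delta$, by (8). Gradients are multiplied by $8\epsilon$, so the output has gradient norm at least $4\epsilon$ with probability at least $0.9$.

By (16), the variance of the local gradients is at most $\beta^2\epsilon^2$. By step 4, it vanishes wherever $\|\nabla F\|<4\epsilon$. It is therefore at most $G^2+(H^2-1)\|\nabla F\|^2$ everywhere, which is Assumption 3. ∎
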